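# A Short Convergence Proof for a Robust Multigrid Method for Elliptic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two-grid estimate of Schöberl, Simon and Zulehner for a distributed elliptic control problem. The assumptions are theirs: full elliptic regularity of the state equation, uniformly refined meshes, and a suitably damped diagonal Uzawa smoother. The proof compares the coarse grid correction with the scalar Ritz projection and uses one energy identity for the smoother. Under the same assumptions, and with sufficiently many smoothing steps, we also show that the two-grid method and the W-cycle contract in a weighted norm, uniformly in the mesh size and in all positive values of the regularization parameter.

**Key words.** multigrid methods, all-at-once methods, elliptic optimal control, Uzawa smoother, Ritz projection

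**AMS subject classifications.** 65N55, 65N22, 49M25

## 1. Introduction

Our subject is the following model problem. Given a desired state $y_d\in L^2(\Omega)$ and a parameter $\alpha>0$, find a state $y$ and a control $u$ which minimize

$$\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2$$

under the constraint

$$-\Delta y+y=u\quad\text{in }\Omega,\qquad \frac{\partial y}{\partial n}=0\quad\text{on }\partial\Omega .$$

Here $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded polyhedral Lipschitz domain. Write $(\cdot,\cdot)$ and $a(\cdot,\cdot)$ for the inner products of $L^2(\Omega)$ and $H^1(\Omega)$. The optimal control is $u=\alpha^{-1}p$, where the state $y$ and the adjoint state $p$ solve

$$(y,z)+a(p,z)=(f,z),\qquad a(y,q)-\alpha^{-1}(p,q)=(g,q)\tag{1.1}$$

for all $z,q\in H^1(\Omega)$, with $f=y_d$ and $g=0$.

All-at-once multigrid methods act directly on a discretization of (1.1); see [2] for a survey. Schöberl, Simon and Zulehner [11] proposed such a method with a diagonal symmetric Uzawa smoother. Their main result, [11, Theorem 4.2], assumes full elliptic regularity, uniform refinement and suitable damping. It bounds the two-grid rate for mesh size $h$ and $m$ smoothing steps by

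$$c\,\frac{1+\alpha^{-1/2}h^2}{\sqrt m},\tag{1.2}$$

with $c$ independent of $h$, $\alpha$ and $m$. The aim of this note is an elementary proof of (1.2) under the same assumptions.

The analysis in [11] follows Hackbusch's splitting [6] into an approximation property and a smoothing property. The first is derived from the parameter-uniform inf-sup condition of [13], a regularity theorem for the coupled system, estimates in sums of weighted spaces, and two duality arguments. The second is based on a result from [14], which belongs to a theory of block smoothers developed in [12] and extended in [10].

Takacs and Zulehner treated collective point smoothers in [15]. In [16] they gave a more direct convergence proof, for a normal equation smoother, which also covers partial elliptic regularity. Brenner, Liu and Sung [3] obtained energy norm estimates for a preconditioned normal equation smoother, again from inf-sup stability, regularity and duality for the coupled system.

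We keep the splitting and shorten both halves. In a suitably scaled $L^2$-norm, the coarse grid correction of the coupled system is at least as accurate as the Ritz projection of the scalar state equation, for every $\alpha$. This follows from the choice of one test function, and it makes the stability and regularity theory of the coupled system unnecessary. The smoothing property follows by summing an energy identity. Beyond linear algebra, we use only the textbook interpolation and scaling estimates stated in Section 2.

The devices involved have antecedents.

- Writing (1.1) as one complex equation is common in the literature on preconditioning; see, e.g., [1].
- Comparisons with the Ritz projections of the state and the adjoint state, of the same type as (3.2) below, are familiar from Hinze's error analysis of discretized control problems; see [9, Chapter 3].
- The relation (4.5) and the associated seminorm already underlie the smoothing analysis in [10, 12, 14].
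- The summation argument is the classical one for the proximal point method [5]. Its use for saddle point iterations follows He and Yuan [7, 8].

Our contribution is to show that these devices suffice for (1.2). They also give somewhat more. The bound (1.2) is uniform only for $\alpha\ge c\,h^4$. Results without this restriction are known for other smoothers; see [11, Remark 4] and [3, 15, 16]. We remove it for the diagonal Uzawa smoother itself by changing the weight of the adjoint state in the norm. We have not found this estimate in the literature.

Section 2 fixes the setting and records two estimates for the scalar operator. The approximation property is proved in Section 3, and the smoothing property and (1.2) in Section 4. Section 5, which is not needed for (1.2), treats the weighted norm and the W-cycle.

## 2. Framework and two scalar estimates

**The discrete problem.** Let $\mathcal T_0,\mathcal T_1,\dots$ be simplicial meshes of $\Omega$ produced by uniform refinement. They form a shape-regular and quasi-uniform family with mesh sizes $h_k=h_{k-1}/2$. Let $V_0\subset V_1\subset\cdots$ be the corresponding spaces of real, continuous, piecewise linear functions. The discrete solution $(y_k,p_k)\in V_k\times V_k$ satisfies (1.1) for all $z,q\in V_k$, where $f,g\in L^2(\Omega)$ may be arbitrary.

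We write $\|\cdot\|$ for the $L^2$-norm and the induced operator norm. As in [11], errors are measured by

$$\|(y,p)\|_{0,k}^2=(1+\alpha^{1/2}h_k^{-2})\left(\|y\|^2+\alpha^{-1}\|p\|^2\right).$$

The letter $c$ stands for positive constants that do not depend on $k$, $\alpha$ or the number $m$ of smoothing steps.

Let $M_k$ and $K_k$ be the matrices of $(\cdot,\cdot)$ and $a(\cdot,\cdot)$ in the nodal basis of $V_k$, and let $\underline v$ be the coefficient vector of $v$. Inequalities between symmetric matrices refer to their quadratic forms. We use the following standard facts (see, e.g., [4]):

$$\inf_{v\in V_k}\|\varphi-v\|_{H^1(\Omega)}\le c\,h_k\|\varphi\|_{H^2(\Omega)}\quad\text{for }\varphi\in H^2(\Omega),\tag{2.1}$$

$$c^{-1}h_k^{d}I\le M_k\le c\,h_k^{d}I,\qquad K_k\le c\,h_k^{d-2}I,\qquad \operatorname{diag}K_k\ge c^{-1}h_k^{d-2}I.\tag{2.2}$$

**Complex notation.** Put

$$\beta=\alpha^{-1/2},\qquad \theta_k=1+\beta h_k^2,\qquad X_k=V_k+iV_k,$$

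and identify the pair $(y,p)$ with $x=y+i\beta p\in X_k$. On a fixed level, $\|(y,p)\|_{0,k}$ is then a constant multiple of $\|x\|$. Extend both inner products to complex functions, linearly in the first argument. Adding $i\beta$ times the first equation of (1.1) to the second, with $z=q$, turns the discrete problem into

$$a(x,v)+i\beta(x,v)=(g+i\beta f,v)\quad\text{for all }v\in X_k .\tag{2.3}$$

Define $A_k:X_k\to X_k$ by $(A_kx,v)=a(x,v)$ for all $v\in X_k$. It acts separately on real and imaginary parts, and (2.2) gives $\|A_k\|\le c\,h_k^{-2}$. The operator of (2.3) is

$$L_k=A_k+i\beta I .$$

**Lemma 2.1.** *The operator $L_k$ is invertible, and $\theta_k\|A_kx\|\le c\,\|L_kx\|$ for all $x\in X_k$.*

*Proof.* Since $(A_kx,x)$ is real, $\|L_kx\|^2=\|A_kx\|^2+\beta^2\|x\|^2$. Moreover, $\theta_k\|A_kx\|\le\|A_kx\|+c\,\beta\|x\|$. ∎

**Regularity.** The following assumption on the scalar state equation is the one made in [11]. It holds, for instance, if $\Omega$ is convex.

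**Assumption (R).** *For every $\rho\in L^2(\Omega)$, the function $\varphi\in H^1(\Omega)$ with $a(\varphi,z)=(\rho,z)$ for all $z\in H^1(\Omega)$ satisfies $\|\varphi\|_{H^2(\Omega)}\le c\,\|\rho\|$.*

Let $k\ge1$, and let $P:X_k\to X_{k-1}$ be the Ritz projection, that is, the orthogonal projection with respect to $a(\cdot,\cdot)$. The next estimate is classical [4, 6] and does not involve $\alpha$.

**Lemma 2.2.** *Under Assumption (R), $\|x-Px\|\le c\,h_k^2\|A_kx\|$ for all $x\in X_k$.*

*Proof.* We may take $x$ real. Let $\rho=x-Px$, and let $\varphi$ be as in (R). Then $\|\rho\|^2=a(\varphi-v,\rho)$ for every $v\in V_{k-1}$, so (2.1) and (R) give $\|\rho\|\le c\,h_k\,a(\rho,\rho)^{1/2}$. Therefore

$$\|\rho\|^2\le c\,h_k^2\,a(\rho,\rho)=c\,h_k^2\,(A_kx,\rho)\le c\,h_k^2\,\|A_kx\|\,\|\rho\|.\qquad ∎$$

## 3. The multigrid method and its approximation property

In complex notation, one cycle of the method of [11] on level $k\ge1$ has two stages. By an *error* we mean the exact discrete solution minus the current iterate.

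1. *Smoothing.* Apply $m\ge1$ steps of the iteration described in Section 4. Denote the successive errors by $e_0,e_1,\dots,e_m$, and put $e=e_m$.
2. *Coarse grid correction.* Add to the iterate the solution $t\in X_{k-1}$ of
$$a(t,v)+i\beta(t,v)=(L_ke,v)\quad\text{for all }v\in X_{k-1}.$$
The function $L_ke$ is the residual of the smoothed iterate.

This is the two-grid method. In the multigrid method, for $k\ge2$, the function $t$ is approximated by $\gamma$ cycles on level $k-1$, starting from zero. The choice $\gamma=2$ gives the W-cycle.

The error after a two-grid cycle is $w=e-t$. It satisfies

$$a(w,v)+i\beta(w,v)=0\quad\text{for all }v\in X_{k-1}.\tag{3.1}$$

**Theorem 3.1 (Approximation property).** *For every $\alpha>0$,*

$$\|w\|\le\|e-Pe\|.\tag{3.2}$$

*If Assumption (R) holds, then*

$$\|w\|\le c\,h_k^2\,\theta_k^{-1}\|L_ke\|.\tag{3.3}$$

*Proof.* Take $v=Pw$ in (3.1). The number $a(w,Pw)=a(Pw,Pw)$ is real, so the imaginary part of (3.1) reads $\operatorname{Re}(w,Pw)=0$. Since $Pt=t$, we have $e-Pe=w-Pw$, and hence

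$$\|e-Pe\|^2=\|w\|^2+\|Pw\|^2 .$$

This proves (3.2). Lemmas 2.2 and 2.1 then give (3.3). ∎

## 4. The smoother and its smoothing property

In this section and the next we omit the index $k$ where the level is fixed. The smoother of [11] is defined by the matrices

$$\mathcal A=\begin{bmatrix}M&K\\K&-\beta^2M\end{bmatrix},\qquad 
\hat{\mathcal A}=\begin{bmatrix}M&\hat S-\beta^2M\hat K^{-1}M\\ \hat K&-\beta^2M\end{bmatrix},$$

where $\mathcal A$ is the system matrix for $(\underline y,\underline p)$ and

$$\hat K=\sigma_k^{-1}\operatorname{diag}K,\qquad S=K+\beta^2M\hat K^{-1}M,\qquad \hat S=\tau_k^{-1}\operatorname{diag}S .$$

One step adds $\hat{\mathcal A}^{-1}$ times the residual to the iterate. By block elimination, this takes two solves with $\hat K$ and one with $\hat S$. The damping parameters obey the condition of [11, Theorem 4.1]:

$$\sigma\le\sigma_k\le\frac1{\lambda_{\max}\big((\operatorname{diag}K)^{-1}K\big)},\qquad 
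\tau\le\tau_k\le\frac1{\lambda_{\max}\big((\operatorname{diag}S)^{-1}S\big)},\tag{4.1}$$

with $\sigma,\tau>0$ independent of $k$ and $\alpha$. The constants $c$ may depend on $\sigma$ and $\tau$.

The upper bounds in (4.1) say that $\hat K\ge K$ and $\hat S\ge S$. Comparing diagonal entries, we get $\hat K\ge\operatorname{diag}K$ and $\hat S\ge\operatorname{diag}K$. Thus (2.2) yields

$$M\hat K^{-1}M\le c\,h^2M,\qquad S\le c\,(h^{d-2}+\beta^2h^{d+2})I\le c\,\theta^2h^{d-2}I .\tag{4.2}$$

The lower bounds in (4.1) now give $\hat K\le c\,h^{-2}M$ and $\hat S\le c\,\theta^2h^{-2}M$.

Let $Q'$ and $Q''$ be the operators on $V_k$ with matrices $M^{-1}(\hat K-K)$ and $M^{-1}(\hat S-S)$. They are self-adjoint and positive semidefinite in $L^2(\Omega)$, and we have just shown that

$$\|Q'\|\le c\,h^{-2},\qquad\|Q''\|\le c\,\theta^2h^{-2}.\tag{4.3}$$

On $X_k$ put

$$Qx=Q'\operatorname{Re}x+i\,Q''\operatorname{Im}x,\qquad |x|_Q^2=\operatorname{Re}(Qx,x).$$

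The map $Q$ is real-linear, and it is symmetric and positive semidefinite for the real inner product $\operatorname{Re}(\cdot,\cdot)$. Consequently,

$$\|Qx\|\le\|Q\|^{1/2}|x|_Q,\qquad |x|_Q\le\|Q\|^{1/2}\|x\|,\qquad \|Q\|\le c\,\theta^2h^{-2}.\tag{4.4}$$

One smoothing step maps an error $(y,p)$ to the error $(y^+,p^+)$ determined by

$$\mathcal A\begin{bmatrix}\underline y^+\\ \underline p^+\end{bmatrix}
=(\hat{\mathcal A}-\mathcal A)\begin{bmatrix}\underline y-\underline y^+\\ \underline p-\underline p^+\end{bmatrix},
\qquad
\hat{\mathcal A}-\mathcal A=\begin{bmatrix}0&\hat S-S\\ \hat K-K&0\end{bmatrix}.$$

Add $i\beta$ times the first row to the second and multiply by $M^{-1}$. The real-linear map $x\mapsto x^+$ is then seen to satisfy

$$Lx^+=Q(x-x^+).\tag{4.5}$$

**Theorem 4.1 (Smoothing property).** *If (4.1) holds, then*

$$\|Le_m\|\le\frac{\|Q\|}{\sqrt m}\,\|e_0\|\le\frac{c\,\theta^2h^{-2}}{\sqrt m}\,\|e_0\| .$$

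*Proof.* By (4.5), $\operatorname{Re}(Q(x-x^+),x^+)=\operatorname{Re}(Lx^+,x^+)=a(x^+,x^+)$. Expanding the square gives the energy identity

$$|x|_Q^2=|x-x^+|_Q^2+|x^+|_Q^2+2\,a(x^+,x^+).$$

Let $s_j=e_{j-1}-e_j$. By linearity $s_j^+=s_{j+1}$, so the identity with $x=s_j$ shows that $|s_j|_Q$ is nonincreasing in $j$. Summing the identity over $x=e_0,\dots,e_{m-1}$ therefore gives

$$m\,|s_m|_Q^2+|e_m|_Q^2+2\,a(e_m,e_m)\le|e_0|_Q^2 .\tag{4.6}$$

Finally $Le_m=Qs_m$ by (4.5), and (4.4) yields

$$\|Le_m\|\le\|Q\|^{1/2}|s_m|_Q\le\|Q\|^{1/2}m^{-1/2}|e_0|_Q\le\|Q\|\,m^{-1/2}\|e_0\|.\qquad ∎$$

The two properties together give the main theorem of [11].

**Theorem 4.2 (Two-grid convergence).** *Let the meshes be as in Section 2, and let Assumption (R) and (4.1) hold. Let one two-grid cycle with $m$ smoothing steps map $(y_k^{(0)},p_k^{(0)})$ to $(y_k^{(1)},p_k^{(1)})$. Then, for all $k\ge1$, $\alpha>0$ and $m\ge1$,*

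$$\big\|(y_k^{(1)},p_k^{(1)})-(y_k,p_k)\big\|_{0,k}\le c\,\frac{1+\alpha^{-1/2}h_k^2}{\sqrt m}\,\big\|(y_k^{(0)},p_k^{(0)})-(y_k,p_k)\big\|_{0,k},$$

*where $c$ is independent of $k$, $\alpha$ and $m$.*

*Proof.* Theorems 3.1 and 4.1 give

$$\|w\|\le c\,h^2\theta^{-1}\|Le_m\|\le c\,\theta\,m^{-1/2}\|e_0\|.$$

Multiply by $(1+\alpha^{1/2}h^{-2})^{1/2}$. ∎

**Remark 1.** For the non-diagonal choice $\hat S=\hat K+\beta^2M\hat K^{-1}M$ of [11, Remark 4] we have $Q''=Q'$. Hence $\|Q\|\le c\,h^{-2}$, and the same proof gives the rate $c\,\theta^{-1}m^{-1/2}$.

## 5. A weighted norm and robustness for all α

The two bounds in (4.3) differ by the factor $\theta^2$. This suggests the norm

$$\|x\|_{*,k}^2=\|\operatorname{Re}x\|^2+\theta_k^2\,\|\operatorname{Im}x\|^2=\|y\|^2+\alpha^{-1}(1+\alpha^{-1/2}h_k^2)^2\,\|p\|^2 .$$

It satisfies

$$\|x\|\le\|x\|_{*,k}\le\|x\|+\beta h_k^2\|\operatorname{Im}x\|\le\theta_k\|x\|.\tag{5.1}$$

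**Lemma 5.1.** *Under the assumptions of Theorem 4.2, the smoothed error $e=e_m$ and the two-grid error $w$ satisfy*

$$\|w\|_{*,k}\le c\,m^{-1/2}\|e_0\|_{*,k},\qquad \|e\|_{*,k}\le c\,\|e_0\|_{*,k}.$$

*Proof.* Put $\varepsilon=m^{-1/2}\|e_0\|_{*,k}$, and write $e=\xi+i\eta$ with $\xi,\eta\in V_k$. By (4.3), $|e_0|_Q\le c\,h^{-1}\|e_0\|_{*,k}$, so (4.6) gives $|s_m|_Q\le c\,h^{-1}\varepsilon$. From $Le=Qs_m$ we obtain

$$\|\operatorname{Re}Le\|\le\|Q'\|^{1/2}|s_m|_Q\le c\,h^{-2}\varepsilon,\qquad \|Le\|\le\|Q\|^{1/2}|s_m|_Q\le c\,\theta h^{-2}\varepsilon .$$

By Theorem 3.1 and Lemma 2.1, the second bound implies $\|w\|\le c\,\varepsilon$ and $h^2\|Ae\|\le c\,\varepsilon$. Since $\beta\eta=A\xi-\operatorname{Re}Le$, it follows that

$$\beta h^2\|\eta\|\le c\,\varepsilon.\tag{5.2}$$

Next take $v=\operatorname{Im}t=\eta-\operatorname{Im}w\in V_{k-1}$ in (3.1). The real part reads $a(\operatorname{Re}w,v)=\beta(\operatorname{Im}w,v)$, that is,

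$$\beta\|v\|^2=\beta(\eta,v)-(A\operatorname{Re}w,v).$$

Hence $\beta h^2\|v\|\le\beta h^2\|\eta\|+c\,\|w\|\le c\,\varepsilon$, and so $\beta h^2\|\operatorname{Im}w\|\le c\,\varepsilon$. With (5.1), this proves the first claim.

For the second claim, recall that $\hat K$ and $\hat S$ are bounded below by $\operatorname{diag}K\ge c^{-1}h^{-2}M$. Using (4.6), (4.2) and (5.2), we find

$$\begin{aligned}
c^{-1}h^{-2}\|e\|^2&\le\underline\xi^T\hat K\underline\xi+\underline\eta^T\hat S\underline\eta
=|e|_Q^2+a(e,e)+\beta^2\,\underline\eta^TM\hat K^{-1}M\underline\eta\\
&\le|e_0|_Q^2+c\,\beta^2h^2\|\eta\|^2\le c\,h^{-2}\|e_0\|_{*,k}^2 .
\end{aligned}$$

Together with (5.1) and (5.2), this completes the proof. ∎

The passage from two grids to many is the usual recursion [6].

**Theorem 5.2 (Uniform convergence).** *Let the meshes be as in Section 2, let Assumption (R) hold, and let (4.1) hold on every level $k\ge1$. There are constants $c$ and $m_0$, independent of $k$ and $\alpha>0$, such that one cycle on level $k$ multiplies the $\|\cdot\|_{*,k}$-norm of the error by at most $c/\sqrt m$ in each of the following cases:*

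- *the two-grid method with $m\ge1$;*
- *the multigrid method with $\gamma\ge2$ and $m\ge m_0$.*

*Proof.* The first case is contained in Lemma 5.1. For the second, let $\delta_k$ be the norm of the multigrid error propagation operator on level $k$ with respect to $\|\cdot\|_{*,k}$, and put $\delta_0=0$.

The coarse grid iteration starts with the error $t=e-w$. The error after the whole cycle is therefore $w+r$, where $r\in X_{k-1}$ and

$$\|r\|_{*,k-1}\le\delta_{k-1}^\gamma\|t\|_{*,k-1}.$$

Since $\theta_k\le\theta_{k-1}\le4\theta_k$, this gives $\|r\|_{*,k}\le4\,\delta_{k-1}^\gamma\|t\|_{*,k}$. By Lemma 5.1, $\|t\|_{*,k}\le c\,\|e_0\|_{*,k}$. Thus

$$\delta_k\le C\left(m^{-1/2}+\delta_{k-1}^\gamma\right)$$

with a constant $C\ge1$ independent of $k$, $\alpha$ and $m$.

Let $m\ge m_0=16C^4$. If $\delta_{k-1}\le2Cm^{-1/2}$, then $\delta_{k-1}\le1/2$ and $\delta_{k-1}^\gamma\le4C^2/m\le m^{-1/2}$. Hence $\delta_k\le2Cm^{-1/2}$, and the claim follows by induction. ∎

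**Remark 2.** By (5.1), in either case of Theorem 5.2, $n$ cycles multiply the $\|\cdot\|_{0,k}$-norm of the error by at most

$$(1+\alpha^{-1/2}h_k^2)\left(\frac{c}{\sqrt m}\right)^n.$$

So the factor in Theorem 4.2 arises from a change of norm, and it is incurred only once during the whole iteration.

**Remark 3.** We make no claim about the V-cycle, about the additionally relaxed smoother of [11, Remark 3], or about domains on which Assumption (R) fails.
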